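# How Fast Can Thompson Sampling Converge to a Sharp Peak?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson Sampling with a smooth Gaussian Process prior when the objective falls away from its maximizer like $|x-x^*|^\alpha$, with $\alpha<2$. Basu and Ghosh suggested that such peaks accelerate the convergence of the sampled points, to nearly $t^{-1/2}$ for $f(x)=-|x|$. We determine how much acceleration is possible. Without forced exploration, the points almost surely do not converge at rate $O(t^{-3/(8+2\alpha)})$, in any dimension. In dimensions one and two this exponent is attained with positive probability at nearly radial peaks, with a Gaussian limit law. The best exponent for $-|x|$ is therefore $3/10$, and no interior peak allows more than $3/8$. With forced uniform exploration and the RBF kernel, an arbitrarily small tilt of $-|x|$ makes the convergence logarithmic, almost surely.

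## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. We wish to locate a maximizer $x^*$ of a function $f:\mathcal X\to\mathbb R$ from noisy evaluations. Thompson Sampling (TS) places a Gaussian Process (GP) prior on $f$ and takes the point $x_t$ to be the maximizer of a draw from the current posterior.

Basu and Ghosh (2017) asked how fast $x_t$ approaches $x^*$. They considered a version of TS that makes a uniform evaluation with probability $\xi$, and stated a concentration bound in terms of the sharpness
$$\delta_\epsilon=\inf_{|x-x^*|>\epsilon}\big(f(x^*)-f(x)\big).$$
Their example is $f(x)=-|x|$. They read off the rate $t^{-1/2+\rho}$ for every $\rho>0$, and expect sharper peaks to give faster rates. However, a kink is not a sample path of a smooth prior, so the example is one in which the model is wrong exactly where the algorithm concentrates. We ask how much of the sharpness TS can really use.

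The guarantees we know for TS do not answer this. Russo and Van Roy (2014) and Takeno and Iwazaki (2026) assume that $f$ is drawn from the prior. The latter prove $\tilde O(\sqrt t)$ regret for the RBF kernel and for Matérn kernels with $\nu>2$. Chowdhury and Gopalan (2017) and, without noise, Wang et al. (2026) assume that $f$ lies in the reproducing kernel Hilbert space. For these kernels, both assumptions exclude interior peaks with $\alpha<2$. Bogunovic and Krause (2021) allow misspecification, but study other algorithms and pay for a uniform approximation error. Han (2026) describes the precise dynamics of TS with finitely many arms.

The closest earlier results concern different procedures. Yarotsky (2013) bounds the speed at which noiseless expected improvement with a Gaussian kernel collapses onto a smooth optimum. Van der Vaart and van Zanten (2011) show that nonadaptive GP regression with that kernel can learn rough functions at only a logarithmic rate.

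We find the best exponent of convergence at a sharp peak and the limit law that accompanies it. The main idea is that points converging faster than $t^{-1/4}$ carry only finite information about the curvature. The posterior curvature is then a growing sum of residuals, and it lags far behind the sharpness of $f$. To our knowledge, this regime and its exponent have not been described in the literature.

Section 2 gives the algorithm and the results. Section 3 states the supporting lemmas, Section 4 proves the theorems, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Thompson Sampling and the Main Results

The objective $f$ is fixed, bounded and measurable. At round $t$ we observe $y_t=f(x_t)+\varepsilon_t$, where $\varepsilon_t\sim N(0,\sigma^2)$ is fresh noise and $\sigma>0$. We write $\mathcal F_t$ for the history through round $t$.

### 2.1 Gaussian Processes and Kernel Functions

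The algorithm models $f$ by a centered GP $F$ with kernel $k(x,x')=\kappa(x-x')$.

**Assumption 1.** $\kappa(x)=\ell_0^2\,E\exp(-S|x|^2/2)$ for a random variable $S>0$ with $ES^p<\infty$ for some $p>2$.

This covers the RBF kernel, the rational quadratic kernels and the Matérn kernels with $\nu>2$. It is in force throughout.

### 2.2 $\xi$-Greedy Thompson Sampling

Let $\mu_t$ be the posterior mean after $t$ rounds. Let $Z_t$ be a fresh centered GP with the posterior covariance. With probability $\xi$, the point $x_{t+1}$ is uniform on $\mathcal X$. Otherwise round $t+1$ is a *Thompson round*, and $x_{t+1}$ maximizes $\mu_t+Z_t$ over $\mathcal X$. A fixed number of initial uniform rounds is allowed. The case $\xi=0$ is ordinary TS.

Basu and Ghosh truncate a Mercer expansion and estimate the hyperparameters. We use the exact posterior and, except where stated, fixed hyperparameters.

### 2.3 Main Results

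For $0\le\alpha<2$ put
$$\beta=\frac{3}{8+2\alpha},\qquad \gamma=\frac{2-\alpha}{8+2\alpha}.$$
Then $1/4<\beta\le3/8$, and
$$2\beta=\tfrac12+\gamma,\qquad \alpha\beta=\tfrac12-2\gamma,\qquad (2+\alpha)\beta=1-\gamma.\tag{1}$$
The point $x^*$ is always interior to $\mathcal X$, and $\zeta$ denotes a standard Gaussian vector in $\mathbb R^d$.

**Theorem 1.** *Let $\xi=0$, $d\ge1$ and $0\le\alpha<2$. Suppose that $|f(x)-f(x^*)|\le C|x-x^*|^\alpha$ on $\mathcal X$. Then, almost surely,*
$$\limsup_{t\to\infty}\ t^{\beta}|x_t-x^*|=\infty .$$

The case $\alpha=0$, with $\beta=3/8$, applies to every bounded $f$. The next result shows that the exponent is sharp.

**Theorem 2.** *Let $\xi=0$, $d\in\{1,2\}$, $0<\alpha<2$ and $c_*>0$. There is $\delta_0>0$, independent of $f$, with the following property. Suppose that $f$ is continuous and*
$$f(x^*+u)=f(x^*)-\varphi(u)+o(|u|^\alpha),$$
*where $\varphi$ is continuous, positively homogeneous of degree $\alpha$, and within $\delta_0$ of $c_*$ on the unit sphere. Then, on an event of positive probability:*

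*(a) $|x_t-x^*|=O(t^{-\beta}\log t)$, and the conditional law of $t^\beta(x_{t+1}-x^*)$ given $\mathcal F_t$ converges weakly to a nondegenerate Gaussian law, whose parameters may be random.*

*(b) $t^{\alpha\beta-1}\sum_{s\le t}(f(x^*)-f(x_s))$ has a finite positive limit.*

*(c) For every sufficiently small fixed $\epsilon>0$,*
$$-\log P(|x_{t+1}-x^*|>\epsilon\mid\mathcal F_t)\asymp t^{(2-\alpha)/(4+\alpha)} .$$

*If $d=1$ and $\varphi(u)=c_*|u|^\alpha$, the limit in (a) is $N(0,s_*^2)$, where*
$$s_*^{4+\alpha}=\frac{2\sigma^3\gamma\sqrt{1-2\beta}}{v\,c_*(1+\alpha/d)(1-\vartheta)\,E|\zeta|^\alpha},\qquad \vartheta=\frac{(2-\alpha)(4+\alpha)}{(1+\alpha/d)(1+\alpha)(8-\alpha)}.\tag{2}$$
*Here $v>0$ is the limiting variance of $F''(x^*)$ given the data, $F(x^*)$ and $F'(x^*)$.*

Forced exploration changes the answer completely.

**Theorem 3.** *Let $0<\xi<1$, let $k$ be an RBF kernel, and let $f(x)=-|x|+\theta x$ on $[-1,1]$, with $0<|\theta|<1$. Put $\omega_t=t^{-1}\sum|x_s|$, where the sum is over the Thompson rounds $s\le t$. There are $c,C>0$ such that, almost surely, for all large $t$,*
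$$c(\log t)^{-7}\le\omega_t\le C(\log t)^{-1/2}.$$
*The lower bound also holds if the amplitude, length scale and noise level are re-estimated at every round within a compact subset of $(0,\infty)^3$.*

### 2.4 Discussion

For $f(x)=-|x|$ and $\xi=0$, the best exponent is $3/10$. On the event of Theorem 2, the regret has order $t^{7/10}$, and the posterior probability of a fixed error is $\exp(-\Theta(t^{1/5}))$. The loss is due to the algorithm: a tree search tuned to the peak has regret $\tilde O(\sqrt t)$ (Bubeck et al., 2011).

The exponent has a simple heuristic explanation. If the points have spread $r$, the posterior error of the slope is $1/(r\sqrt t)$. A free quadratic fit would have curvature $r^{\alpha-2}$. When $\sum|x_s-x^*|^4$ is finite, however, the prior holds the curvature down to $tr^{2+\alpha}$. The spread of the next point is the slope error divided by the curvature. This gives $r^{4+\alpha}=t^{-3/2}$.

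The tilted kink has $\delta_\epsilon=(1-|\theta|)\epsilon$, so the sharpness heuristic again predicts nearly $t^{-1/2}$. Theorem 3 rules out every polynomial rate. For small $\theta$, Theorem 2 applies to the same function. Forced exploration therefore destroys a polynomial rate that ordinary TS can attain, even when only the Thompson rounds are counted.

Theorems 1 and 2 are local. Their proofs do not use that $x^*$ is a global maximizer.

## 3 Preliminaries

Until Section 4.4 we translate and rescale so that $x^*=0$, $\kappa(0)=1$ and $ES=1$. Formula (2) is invariant under these changes. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal H$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$, and let $k_x=k(\cdot,x)$. We take $C^2$ norms on a closed ball about $0$ that contains $\mathcal X$.

The spectral measure of $\kappa$ is the law of $\sqrt S\zeta$. It has a positive density and a finite moment of order $4+2\eta$, where $\eta=\min(1,p-2)$. Hence $x\mapsto k_x$ has $\eta$-Hölder second derivatives and $\|h\|_{C^2}\le C\|h\|$. Also, $F$ has $C^2$ paths and full support in $C(\mathcal X)$. Each posterior is equivalent to the prior, so **every nonempty open set of data sequences of a given finite length has positive probability**.

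Given the history, $F$ has the law of $Z_t$ plus an independent centered GP. The inequalities of Anderson and Fernique therefore give
$$P(\|Z_t\|_{C^2}>r\mid\mathcal F_t)\le Ce^{-cr^2}.\tag{3}$$

The elements $k_0,\partial_1k_0,\dots,\partial_dk_0$, with derivatives taken in the subscript, are orthonormal. Let $Q$ be the projection onto their orthogonal complement $\mathcal H_0=\{h:h(0)=0,\ \nabla h(0)=0\}$. Put $w_x=Qk_x$. For a symmetric matrix $W$ put $TW=\sum W_{ij}Q\partial_i\partial_jk_0$, so that $T^*h=\nabla^2h(0)$ on $\mathcal H_0$. Then
$$h(x)=h(0)\kappa(x)-\nabla h(0)\cdot\nabla\kappa(x)+\langle Qh,w_x\rangle,\qquad w_x=\tfrac12T(xx^\top)+O(|x|^{2+\eta}).\tag{4}$$
Here $\kappa(x)=1+O(|x|^2)$ and $-\nabla\kappa(x)=x+O(|x|^3)$.

The function $q=TI=\Delta\kappa+d\kappa$ satisfies
$$q(x)=|x|^2E\big[S^2e^{-S|x|^2/2}\big]-d\operatorname{Cov}\big(S,e^{-S|x|^2/2}\big)\ge c|x|^2\quad\text{on }\mathcal X,\tag{5}$$
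because the covariance is nonpositive. Differentiation also gives
$$T^*TW=2ES^2\,W+(ES^2-1)(\operatorname{tr}W)I.\tag{6}$$

Write $M_r=\sum_{s\le t}|x_s|^r$. We call the history at time $t$ *$K$-regular* if:

- **(R1)** $|x_s|\le Ks^{-\beta}\log(s+1)$ for $s\le t$;
- **(R2)** $M_r\le Kt^{1-r\beta}$ for $r=\alpha,\,2,\,2+\alpha$;
- **(R3)** $|\sum_{s\le t}\varepsilon_s\kappa(x_s)|\le Kt^{1/2+\gamma}$ and $\|\sum_{s\le t}\varepsilon_sw_{x_s}\|\le Kt^\gamma/\log(t+1)$.

Define
$$\Delta_s=f(0)-f(x_s),\quad a_t=\mu_t(0)-f(0),\quad g_t=t^{1/2-\beta}\nabla\mu_t(0),\quad J_t=\sum_{s\le t}w_{x_s}\otimes w_{x_s},$$
$$m_t=t^{\beta-1}\sum_{s\le t}x_s,\qquad V_t=t^{2\beta-1}\sum_{s\le t}x_sx_s^\top .$$
The first lemma describes the posterior. It is deterministic.

**Lemma 4.** *Suppose that $|f(x)-f(0)|\le C|x|^\alpha$. As $t\to\infty$, uniformly over $K$-regular histories:*

*(a) $\|\mu_t\|\le C(t^\gamma+|g_t|)$.*

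*(b) If $g_t$ is bounded, then $a_t=-t^{-1}\sum\Delta_s+o(t^{-\alpha\beta})$ and*
$$(\sigma^2+J_t)Q\mu_t=-\tfrac12T\Big(\sum_{s\le t}(\Delta_s+a_t)x_sx_s^\top\Big)+o(t^\gamma).$$

*(c) The posterior precision matrix of $(t^{1/2}F(0),\,t^{1/2-\beta}\nabla F(0))$ is*
$$\sigma^{-2}\begin{pmatrix}1&m_t^\top\\ m_t&V_t\end{pmatrix}+o(1).$$

For Theorem 2 we follow $g_t$ together with the moments
$$z_t=(m_t,V_t,A_t,B_t)=\frac1t\sum_{s\le t}\Gamma(t^\beta x_s),\qquad \Gamma(u)=\big(u,\ uu^\top,\ \varphi(u),\ \varphi(u)uu^\top\big).$$
The components of $\Gamma$ have degrees $r=1,2,\alpha,2+\alpha$. Let $\Pi$ multiply the component of degree $r$ by $p_r=1-r\beta$.

A *parameter* is a pair $\pi=(\Lambda,\varphi)$, where $\Lambda$ is a linear map on symmetric matrices. We measure $\varphi$ by its supremum norm on the unit sphere. Given $\pi$ and a state $(z,g)$ with $z=(m,V,A,B)$, put
$$H=\Lambda(B-AV),\qquad \bar V=V-mm^\top,\qquad U=H^{-1}\big(g+\sigma\bar V^{-1/2}\zeta\big),$$
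$$\Theta(z,g;\pi)=E\Gamma(U)-\Pi z,\qquad G(z,g;\pi)=\bar V^{-1}E\big[(U-m)(A-\varphi(U))\big].$$
Where $H$ and $\bar V$ are positive definite, these maps and their derivatives in $(z,g)$ are jointly continuous in $(z,g,\pi)$. This follows by differentiating the Gaussian density. The parameters of interest are
$$\pi_t=\big(\tfrac12T^*(\sigma^2+J_t)^{-1}T,\ \varphi\big),\qquad \pi^*=\big(T^*T/(2\sigma^2),\ c_*|\cdot|^\alpha\big).$$
A matrix is *stable* if all its eigenvalues have negative real part.

**Lemma 5.** *Let $d\in\{1,2\}$ and $0<\alpha<2$. At $\pi^*$, the map $(\Theta,G)$ has a zero $(z^*,0)$ with $m^*=0$ and $A^*>0$, at which $V^*$ and $B^*-A^*V^*$ are positive multiples of $I$. There $U=s_*\zeta$, with $s_*$ given by (2) and $v$ defined by $T^*TI=vI$. At this zero, the Jacobians $G_g$ and $\bar\Theta=\Theta_z-\Theta_gG_g^{-1}G_z$ are stable.*

The next lemma shows that $\Theta$ and $G$ drive the algorithm. Let $\zeta_t$ be $\nabla Z_t(0)$ multiplied by the inverse square root of its conditional covariance, and set
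$$E_t=\{\|Z_t\|_{C^2}\le\log t,\ \ |\zeta_t|\le(\log t)^{2/3}\}.$$
By (3), $P(E_t^c\mid\mathcal F_t)\le C\exp(-c(\log t)^{4/3})$, which is summable.

**Lemma 6.** *In the setting of Theorem 2, there are a bounded neighborhood $\mathcal N$ of $(z^*,0)$ and $\eta_0>0$, both independent of $f$, with the following property. Consider $K$-regular histories with $(z_t,g_t)\in\mathcal N$ and $\|J_t\|\le\eta_0$. Uniformly over them, $t^{-\gamma}\mu_t=-h_t+o(1)$ in $\mathcal H$, where $h_t\in\mathcal H_0$ is bounded and $h_t(x)\ge c|x|^2$ on $\mathcal X$. Moreover, on $E_t$,*
$$t^\beta x_{t+1}=H_t^{-1}\big(g_t+\sigma\bar V_t^{-1/2}\zeta_t\big)+o(1)(1+|\zeta_t|),\tag{7}$$
$$\begin{aligned}z_{t+1}&=z_t+t^{-1}\big(\Theta(z_t,g_t;\pi_t)+o(1)\big)+t^{-1}D_{t+1},\\ g_{t+1}&=g_t+t^{-1+2\gamma}\big(G(z_t,g_t;\pi_t)+o(1)\big)+t^{-1/2}D'_{t+1}.\end{aligned}\tag{8}$$
*Given $\mathcal F_t$, the variables $D_{t+1},D'_{t+1}$ are centered and have uniformly bounded moments of each order.*

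Finally, we need a standard estimate for linear recursions.

**Lemma 7.** *Let $L$ be stable, $0<a\le1$ and $b>a/2$. Let $D_t$ be martingale differences with uniformly bounded moments of each order. For large $N$, consider*
$$X_{t+1}=(I+t^{-a}L)X_t+t^{-a}r_t+t^{-b}D_{t+1},\qquad t\ge N.$$
*Let $X^\circ$ be the solution with $X^\circ_N=0$ and $r\equiv0$. Then $X^\circ_t\to0$ almost surely. As $N\to\infty$, $\sup_t|X^\circ_t|\to0$ in probability, uniformly for given moment bounds. For a constant $C_0$ depending only on $L$,*
$$|X_t-X_t^\circ|\le C_0\big(|X_N|+\max_{N\le s<t}|r_s|\big),\qquad \limsup|X_t-X_t^\circ|\le C_0\limsup|r_t|.$$

## 4 Proofs of the Main Results

### 4.1 Outline

For Theorem 1, fast convergence would keep both the posterior curvature and the information about the slope small. Posterior draws would then repeatedly move the maximizer too far.

For Theorem 2, we start the algorithm near the zero of Lemma 5, show that it stays there, and then show that it converges. This follows the two-time-scale and lock-in methods of stochastic approximation (Borkar, 2008).

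For Theorem 3, uniform exploration makes $\mu_t$ behave like a polynomial of degree $\log t$. A parity argument shows that its slope at $0$ is close to $\theta$ whenever the Thompson rounds concentrate near $0$.

### 4.2 Proof of Theorem 1

It suffices to show that $\Omega_K=\{|x_t|\le Kt^{-\beta}\text{ for all }t\}$ is null for every integer $K$. The martingales
$$\sum_s s^{-1/2-\gamma}\varepsilon_s\kappa(x_s)\qquad\text{and}\qquad\sum_s\varepsilon_sw_{x_s}1\{|x_s|\le Ks^{-\beta}\}$$
are bounded in $L^2$, since $\gamma>0$ and $4\beta>1$. Apply Kronecker's lemma to the first. It follows that, on almost every path in $\Omega_K$, all histories are $K'$-regular for a single finite $K'$. Fix such a path. Constants below may depend on it.

Let $e$ be an $\mathcal F_t$-measurable unit vector with $e\cdot g_t=|g_t|$. By Lemma 4(c), the conditional variance of $t^{1/2-\beta}e\cdot\nabla Z_t(0)$ is bounded below. Together with (3), this shows that for each fixed $R$ the event
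$$t^{1/2-\beta}e\cdot\nabla Z_t(0)\ge R,\qquad\|Z_t\|_{C^2}\le t^\gamma$$
has conditional probability bounded below for large $t$. On this event, Lemma 4(a) and (1) give, for $|x|\le Kt^{-\beta}$,
$$t^{1/2-\beta}e\cdot\nabla(\mu_t+Z_t)(x)\ge|g_t|+R-CK(1+t^{-\gamma}|g_t|).$$
The right side is positive when $R>CK$ and $t$ is large. The ball of radius $Kt^{-\beta}$ is then interior to $\mathcal X$ and contains no maximizer.

Hence $\sum_tP(|x_{t+1}|>Kt^{-\beta}\mid\mathcal F_t)=\infty$ almost surely on $\Omega_K$. By the conditional Borel–Cantelli lemma, these events occur infinitely often there. Thus $P(\Omega_K)=0$. ∎

### 4.3 Proof of Theorem 2

**Step 1: linearization.** All Jacobians are taken at $(z^*,0;\pi^*)$. Put $R=-G_g^{-1}G_z$. For a reference state $(\hat z,\hat g)$, define
$$X_t=z_t-\hat z,\qquad Y_t=g_t-\hat g-RX_t,\qquad d_t=|X_t|+|Y_t|.$$
We use $|X|+|Y|$ as the norm of a displacement. Whenever (8) holds,
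$$\begin{aligned}X_{t+1}&=(I+t^{-1}\bar\Theta)X_t+t^{-1}(\Theta_gY_t+r_t)+t^{-1}D_{t+1},\\ Y_{t+1}&=(I+t^{-1+2\gamma}G_g)Y_t+t^{-1+2\gamma}r'_t+t^{-1/2}\big(D'_{t+1}-t^{-1/2}RD_{t+1}\big).\end{aligned}$$
Up to $o(1)$, the pair $(r_t,r'_t)$ is $(\Theta,G)(z_t,g_t;\pi_t)$ minus the Jacobian applied to $(z_t-\hat z,g_t-\hat g)$. The drift of $RX_t$ is absorbed in this $o(1)$ because $\gamma>0$.

Apply Lemma 7 first to $Y$ and then to $X$. With $\bar r_t=|r_t|+|r'_t|$ and $W_N=\sup_t(|X^\circ_t|+|Y^\circ_t|)$, we obtain a constant $C_1\ge1$ such that
$$d_t\le C_1\big(d_N+\max_{N\le s<t}\bar r_s+W_N\big),\qquad\limsup d_t\le C_1\limsup\bar r_t.\tag{9}$$

Choose a closed ball $\mathcal N_\delta\subset\mathcal N$ of radius $\delta$ about $(z^*,0)$, and then a neighborhood $\mathcal P$ of $\pi^*$, so that for every $\pi$ in the closure of $\mathcal P$:

- the Jacobian of $(\Theta,G)(\cdot\,;\pi)$ on $\mathcal N_\delta$ is within $1/(4C_1)$ of the base Jacobian;
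- $(|\Theta|+|G|)(z^*,0;\pi)\le\delta/(8C_1)$;
- $(\Theta,G)(\cdot\,;\pi)$ has a zero in $\mathcal N_\delta$.

The last property follows from the implicit function theorem, since $G_g$ and $\bar\Theta$ are invertible. Take $\delta_0\le c_*/2$ so small that $\pi_t\in\mathcal P$ whenever $\|J_t\|$ is sufficiently small. In Steps 2 and 3 the reference state is $(z^*,0)$.

**Step 2: a starting event.** Let $\Upsilon$ be uniform on $(0,1)$ and independent of $\zeta$. Since $E\Upsilon^{-r\beta}=1/p_r$, we have $E\Gamma(s_*\Upsilon^{-\beta}\zeta)=z^*$ when $\varphi=c_*|\cdot|^\alpha$. By the law of large numbers, there is a finite list $u_1,\dots,u_j$, invariant under negation, over which the average of $\Gamma$ is as close to $z^*$ as we wish. After reducing $\delta_0$, this holds for every admissible $\varphi$.

For $N$ a large multiple of $j$, consider the data in which $x_1,\dots,x_N$ run equally often through the points $N^{-\beta}u_i$, and
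$$y_s=\tfrac12\big(f(x_s)+f(-x_s)\big).$$
These data are invariant under reflection, so $g_N=0$. The corresponding errors $\varepsilon_s$ are odd in $x_s$ and have size $O(N^{-\alpha\beta})$. Pairing opposite points and using (4),
$$\sum_{s\le N}\varepsilon_s\kappa(x_s)=0,\qquad\Big\|\sum_{s\le N}\varepsilon_sw_{x_s}\Big\|=O(N^{\gamma-\eta\beta}).$$
All these quantities are continuous in the data. There is therefore an event $I_N\in\mathcal F_N$ of positive probability on which
$$d_N\le\frac{\delta}{8C_1},\quad\max_{s\le N}|x_s|\le K_0N^{-\beta},\quad\Big|\sum_{s\le N}\varepsilon_s\kappa(x_s)\Big|\le1,\quad\Big\|\sum_{s\le N}\varepsilon_sw_{x_s}\Big\|\le K_0N^{\gamma-\eta\beta}.$$
The constant $K_0$ does not depend on $N$.

**Step 3: the algorithm stays near the zero.** Condition on $I_N$. Let $\tau$ be the first $t\ge N$ at which one of the following fails:

1. $d_t\le\delta$;
2. (R3) holds with $K=1$;
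3. $E_N,\dots,E_{t-1}$ have occurred;
4. $|x_s|\le s^{-\beta}\log s$ for $N<s\le t$.

For $N\le t<\tau$ the history is $K$-regular, with $K$ independent of $N$. Here (R2) follows from condition 1 and $\varphi\ge c_*|\cdot|^\alpha/2$. Moreover,
$$\|J_t\|\le CM_4\le CN^{1-4\beta}\log^4N.$$
For large $N$, therefore, $\pi_t\in\mathcal P$ and Lemma 6 applies. Set $D_{t+1}=D'_{t+1}=0$ for $t\ge\tau$.

With probability tending to one as $N\to\infty$, we have $W_N\le\delta/(8C_1)$ and every $E_t$ with $t\ge N$ occurs. By (7), condition 4 then cannot fail at $\tau$.

For condition 2, multiply the summands with index $t+1>N$ by $1\{t<\tau\}1_{E_t}$. The first resulting martingale has conditionally Gaussian increments of variance at most $\sigma^2$. Its absolute value exceeds $t^{1/2+\gamma}-1$ at time $t$ with probability at most $2e^{-ct^{2\gamma}}$. The second has second moment $O(N^{1-4\beta}\log^4N)$, so by Doob's inequality its norm stays below $1$ with probability tending to one. Thus condition 2 also holds at $\tau$, with probability tending to one.

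On the intersection of these events, a finite $\tau$ would require $d_\tau>\delta$. But for $s<\tau$,
$$\bar r_s\le\frac{\delta}{4C_1}+\frac{\delta}{8C_1}+o(1),$$
and (9) gives $d_\tau\le5\delta/8+o(1)<\delta$. For a large fixed $N$, the event $\mathcal E=I_N\cap\{\tau=\infty\}$ therefore has positive probability.

**Step 4: convergence.** On $\mathcal E$ we have $\sum|x_s|^4<\infty$. Hence $J_t$ converges, and $\pi_t$ has a limit $\pi_\infty$. Take as the new reference state a zero of $(\Theta,G)(\cdot\,;\pi_\infty)$ in $\mathcal N_\delta$. The noise terms in Step 1 are unchanged, so (9) holds path by path. Now $\bar r_t\le d_t/(4C_1)+o(1)$. It follows that $\limsup d_t\le\frac14\limsup d_t$, so $d_t\to0$ almost surely on $\mathcal E$.

Part (a) follows from condition 4 and (7). Part (b) follows from $\sum\Delta_s=t^{1-\alpha\beta}(A_t+o(1))$.

If $d=1$, the first component of $\pi_t$ is $v_t/(2\sigma^2)$, where $v_t=\langle q,(I+\sigma^{-2}J_t)^{-1}q\rangle$. This is the variance of $F''(0)$ given the data, $F(0)$ and $F'(0)$. For $\varphi=c_*|\cdot|^\alpha$, the construction in Lemma 5 gives a zero for every $v>0$, continuously in $v$. If $\mathcal P$ is small, we may use it as the reference state. This proves (2).

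**Step 5: the tail.** By Lemma 6, $\mu_t(x)-\mu_t(0)\le-c\epsilon^2t^\gamma$ for $|x|>\epsilon$ and large $t$. The event $|x_{t+1}|>\epsilon$ thus requires $\|Z_t\|_\infty\ge c\epsilon^2t^\gamma/2$. By (3), its conditional probability is at most $C\exp(-c\epsilon^4t^{2\gamma})$.

Conversely, take $\epsilon$ so small that $\max_{\mathcal X}q>\max_{|x|\le\epsilon}q$. Since $\|\mu_t\|_\infty=O(t^\gamma)$, there is a constant $R_1$ such that $\|Z_t-R_1t^\gamma q\|_\infty\le t^\gamma$ forces $|x_{t+1}|>\epsilon$.

For a symmetric set $\mathcal B$, the Cameron–Martin formula gives
$$P(Z_t\in h+\mathcal B\mid\mathcal F_t)\ge\exp\Big(-\tfrac12\|h\|^2-\tfrac1{2\sigma^2}\sum_{s\le t}h(x_s)^2\Big)P(Z_t\in\mathcal B\mid\mathcal F_t).$$
Take $h=R_1t^\gamma q$ and let $\mathcal B$ be the ball of radius $t^\gamma$ in the supremum norm. Since $\sum q(x_s)^2\le CM_4$ is bounded, the right side is at least $\exp(-Ct^{2\gamma})$. Finally, $2\gamma=(2-\alpha)/(4+\alpha)$, which proves (c). ∎

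### 4.4 Proof of Theorem 3

We write the proof for $\kappa(x)=e^{-x^2/2}$. Other amplitudes and length scales change only the constants. Put $n=\lceil\log t\rceil$ and
$$\|h\|_t^2=\sigma^2\|h\|^2+\sum_{s\le t}h(x_s)^2 .$$
Supremum norms and integrals are over $[-1,1]$.

**Lemma 8.** *Almost surely, the following hold for all large $t$. For every Lipschitz $\psi$,*
$$\Big|\sum_{s\le t}\varepsilon_s\psi(x_s)\Big|+\Big|\sum_{s\le t,\ s\text{ uniform}}\psi(x_s)-\frac{\xi t}2\int\psi\Big|\le t^{2/3}\big(\|\psi\|_\infty+\|\psi'\|_\infty\big).\tag{10}$$
*For every $h\in\mathcal H$ and $j=0,1,2$,*
$$\|h^{(j)}\|_\infty\le Cn^{1+2j}t^{-1/2}\|h\|_t.\tag{11}$$
*Furthermore, $\|\mu_t^{(j)}\|_\infty\le Cn^{1+2j}$, $\sup_x\operatorname{Var}(Z_t(x)\mid\mathcal F_t)\le Cn^2/t$, and $\|Z_t\|_{C^1}\le t^{-1/3}$.*

**Lower bound.** The functions $x^je^{-x^2/2}/\sqrt{j!}$ form an orthonormal basis of $\mathcal H$. Hence the odd function
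$$\iota(x)=xe^{-x^2/2}\sum_{j<n}\frac{(x^2/2)^j}{j!}$$
satisfies $\iota'(0)=1$, $\|\iota\|\le n$ and, for large $t$, $\|\iota-x\|_\infty\le1/t$.

Let $h$ be the odd part of $\mu_t$ minus $\theta\iota$. Let $e$ be the even part of $\mu_t$ plus $|x|$. Then $\mu_t-f=h+e+\theta(\iota-x)$. The posterior mean satisfies the normal equation
$$\sigma^2\mu_t=\sum_{s\le t}(y_s-\mu_t(x_s))k_{x_s}.\tag{12}$$
Pair it with $h$. Odd and even functions are orthogonal in $\mathcal H$, so
$$\|h\|_t^2=\sum\varepsilon_sh(x_s)-\sum(eh)(x_s)-\theta\sum(\iota(x_s)-x_s)h(x_s)-\sigma^2\theta\langle\iota,h\rangle.$$

The function $eh$ is odd. By Lemma 8, it has Lipschitz constant $L_t\le Cn^4t^{-1/2}\|h\|_t$. Its sum over the Thompson rounds has absolute value at most $L_tt\omega_t$. Its integral vanishes, so by (10) its sum over the uniform rounds has absolute value at most $2L_tt^{2/3}$. We bound the noise term by (10) and (11), and the last two terms by Cauchy–Schwarz. This gives
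$$\|h\|_t\le Cn^4t^{1/2}(\omega_t+t^{-1/3}).$$
Applying (11) once more,
$$|\mu_t'(0)-\theta|=|h'(0)|\le Cn^7(\omega_t+t^{-1/3}).$$

For a small $c_1$, the inequality $\omega_t\le c_1n^{-7}$ therefore implies $|\mu_t'(0)|\ge|\theta|/2$. Since $\|\mu_t''\|_\infty\le Cn^5$, the derivative of $\mu_t+Z_t$ then has no zero in $|x|\le c_2n^{-5}$. A Thompson round at time $t+1$ must land outside this interval.

Fix a large $t$. If $\omega_s>c_1\lceil\log s\rceil^{-7}$ for some $s\in[t/2,t]$, then $\omega_t\ge\omega_s/2\ge cn^{-7}$. Otherwise, every Thompson round in $[t/2+1,t]$ lands at distance at least $c_2n^{-5}$ from $0$. There are at least $ct$ such rounds, so $\omega_t\ge cn^{-5}$. This proves the lower bound.

Estimate (10) does not involve the hyperparameters. Every other estimate used so far concerns a single posterior and is uniform over compact sets of hyperparameters. Thus re-estimation does not affect the argument.

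**Upper bound.** By Jackson's theorem, the Lipschitz function $f(x)e^{x^2/2}$ is within $C/j$ of a polynomial of degree $j$. Its coefficients are at most $C^j$, as its Chebyshev expansion shows. Take $j=\lceil n^{3/4}\rceil$ and multiply by $e^{-x^2/2}$. We obtain $\tilde f\in\mathcal H$ with
$$\|\tilde f-f\|_\infty\le Cn^{-3/4},\qquad\|\tilde f\|\le C^j\sqrt{j!}=t^{o(1)}.$$
By (10),
$$\mathcal L_t:=\min_h\Big\{\sum_{s\le t}(y_s-h(x_s))^2+\sigma^2\|h\|^2\Big\}\le\sum_{s\le t}\varepsilon_s^2+Ctn^{-3/2}.\tag{13}$$

The minimizer is $\mu_t$. The noise bound in (10) gives $\sum(f-\mu_t)(x_s)^2\le Ctn^{-3/2}$. The bound for the uniform rounds then gives $\int(f-\mu_t)^2\le Cn^{-3/2}$. Averaging $\mu_t$ over $|x|\le n^{-1/2}$, we find
$$\max\mu_t\ge-Cn^{-1/2}.\tag{14}$$

We next use the identity (Zhdanov and Kalnishkan, 2013)
$$\mathcal L_t=\sum_{s\le t}\frac{(y_s-\mu_{s-1}(x_s))^2}{1+\sigma^{-2}\operatorname{Var}_{s-1}F(x_s)},$$
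where $\operatorname{Var}_{s-1}$ is the posterior variance after $s-1$ rounds. Put $b_s=f(x_s)-\mu_{s-1}(x_s)$. Almost surely, $|b_s|+|\varepsilon_s|=O(\log s)$. By Lemma 8, replacing the denominators by $1$ changes the sum by at most a power of $\log t$. The martingale strong law gives $\sum\varepsilon_sb_s=o(t^{2/3})$. Hence (13) implies $\sum_{s\le t}b_s^2\le Ctn^{-3/2}$.

At a late Thompson round $s$, we have $\mu_{s-1}(x_s)\ge\max\mu_{s-1}-2\|Z_{s-1}\|_\infty$. By (14),
$$(1-|\theta|)|x_s|\le-f(x_s)\le|b_s|+C(\log s)^{-1/2}.$$
Summing and applying Cauchy–Schwarz gives $\omega_t\le Cn^{-1/2}$. ∎

## 5 Conclusion

Thompson Sampling with a smooth prior uses only part of the sharpness of a peak. In dimensions one and two, its best exponent is $3/(8+2\alpha)$, which rises from $1/4$ to $3/8$ as the peak becomes sharper. Constant forced exploration can reduce the rate to a logarithmic one.

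Theorems 1 and 3 hold almost surely. Theorem 2 holds on an event whose probability we do not estimate, and we do not claim that every run attains the best exponent. For $d\ge3$ the zero of Lemma 5 is unstable, as its proof shows, so attainability remains open there. We also leave open the exact power of the logarithm in Theorem 3, and the perfectly symmetric kink when $\xi>0$.

## 6 Appendix

### Proof of Lemma 4

By (R1) and $1/4<\beta<1/2$, we have $M_4=O(1)$ and $M_3=o(t^{1/2-\beta})$. By (R2) and Cauchy–Schwarz, $M_1=O(t^{1-\beta})$. If $e$ is bounded and $e(x)\to0$ as $x\to0$, then
$$\sum_{s\le t}e(x_s)|x_s|^r=o(t^{1-r\beta}),\qquad r=\alpha,\,2,\,2+\alpha.\tag{15}$$
Indeed, (R1) makes $e(x_s)$ small for all but boundedly many $s$, and (R2) then applies.

Write $a=a_t$, $b=\nabla\mu_t(0)$ and $\rho=Q\mu_t$. By (4),
$$y_s-\mu_t(x_s)=\varepsilon_s-\Delta_s-a\kappa(x_s)+f(0)(1-\kappa(x_s))+b\cdot\nabla\kappa(x_s)-\langle\rho,w_{x_s}\rangle.$$
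Pairing the normal equation (12) with $k_0$ gives
$$\Big(\sigma^2+\sum\kappa(x_s)^2\Big)a=-\sum\Delta_s+O\big(t^{1/2+\gamma}+|b|M_1+\|\rho\|M_2\big).$$
The factor on the left is $t(1+o(1))$. By (1),
$$a=-t^{-1}\sum\Delta_s+o(t^{-\alpha\beta})+O\big(|g_t|t^{-1/2}+\|\rho\|t^{-2\beta}\big).\tag{16}$$

Next apply $Q$ to (12). The terms containing $f(0)$ and $b$ are $O(M_4+|b|M_3)$. With (R3), this gives
$$(\sigma^2+J_t)\rho=-\sum(\Delta_s+a\kappa(x_s))w_{x_s}+o(t^\gamma+|g_t|).\tag{17}$$
Combining (16) and (17),
$$\|\rho\|\le C\big(t^\gamma+|g_t|+|a|t^{1-2\beta}\big)\le C\big(t^\gamma+|g_t|+\|\rho\|t^{1-4\beta}\big).$$
The last term can be absorbed because $4\beta>1$. Now (16) gives $|a|\le C(1+|g_t|)$, and $|b|\le|g_t|$. This proves (a).

If $g_t$ is bounded, the last term of (16) is $O(t^{-1/2})=o(t^{-\alpha\beta})$. Inserting the expansion of $w_x$ into (17) and using (15) proves (b).

For (c), write $F(x)=\kappa(x)F(0)-\nabla\kappa(x)\cdot\nabla F(0)+F_0(x)$. The process $F_0$ has covariance $\langle w_x,w_{x'}\rangle$ and is independent of $(F(0),\nabla F(0))$. Let $\Phi$ have rows $t^{-1/2}(\kappa(x_s),-t^\beta\nabla\kappa(x_s)^\top)$. Let $\Psi:\mathcal H_0\to\mathbb R^t$ be evaluation at the sample points, so that $\Psi^*\Psi=J_t$.

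The rescaled prior precision tends to zero, and the data add
$$\Phi^\top(\sigma^2+\Psi\Psi^*)^{-1}\Phi=\sigma^{-2}\Phi^\top\Phi-\sigma^{-2}\Phi^\top\Psi(\sigma^2+J_t)^{-1}\Psi^*\Phi.$$
Here $\|\Psi^*\Phi\|\le C(t^{-1/2}M_2+t^{\beta-1/2}M_3)\to0$. In Frobenius norm, $\Phi$ differs from the matrix with rows $t^{-1/2}(1,t^\beta x_s^\top)$ by at most $Ct^{\beta-1/2}\sqrt{M_4}\to0$. This proves (c). ∎

### Proof of Lemma 5

Try $m=g=0$ and $U=s_*\zeta$, and identify scalar matrices with scalars. Put $P=c_*s_*^\alpha E|\zeta|^\alpha$. Since $E|\zeta|^{\alpha+2}=(d+\alpha)E|\zeta|^\alpha$, the equation $\Theta=0$ reads
$$V=s_*^2/p_2,\qquad A=P/p_\alpha,\qquad B=(1+\alpha/d)Ps_*^2/\gamma.$$
By symmetry, $G=0$. We have
$$(8+2\alpha)\,(\gamma,\ p_2,\ p_\alpha)=(2-\alpha,\ 2+2\alpha,\ 8-\alpha).$$
Thus $\gamma<p_2<p_\alpha$ and $AV/B=\vartheta$. Since $(2-\alpha)(4+\alpha)\le8-\alpha$ and $d\le2$,
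$$1/\vartheta\ge(1+\alpha/2)(1+\alpha)>1+3\alpha/2.\tag{18}$$
In particular, $H=v(1-\vartheta)B/(2\sigma^2)$ is positive. The remaining condition is $s_*=\sigma/(H\sqrt V)$, and this is (2).

The linearization commutes with orthogonal transformations. It therefore splits into a vector part, a scalar part and, for $d=2$, a traceless part. To first order, $G$ involves only the vector part. Below, dots denote the linearized flow $\dot z=\bar\Theta z$.

**Vector part.** Let $\bar u=H^{-1}g$ be the mean of $U$. Differentiating the Gaussian density gives, to first order,
$$VG=-\big((1+\alpha/d)P-A\big)\bar u-(A-P)m.$$
Here $A>P$, and
$$(1+\alpha/d)P-A=\frac{\alpha P}{d\,p_\alpha}\cdot\frac{8-3d-\alpha}{8+2\alpha}.$$
This is positive for $d\le2$ and negative for $d\ge3$. Hence $G_g$ is stable for $d\le2$. Solving $G=0$ gives $\bar u=-c'm$ with $c'>0$. Then $\dot m=-(c'+p_1)m$, which is stable.

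**Scalar part.** Let $\hat V,\hat A,\hat B,\hat s$ be the relative perturbations of $V,A,B$ and of the standard deviation of $U$. Then
$$\hat s=-\frac{\hat V}2-\frac{\hat B-\vartheta(\hat A+\hat V)}{1-\vartheta},$$
$$\dot{\hat V}=p_2(2\hat s-\hat V),\qquad\dot{\hat A}=p_\alpha(\alpha\hat s-\hat A),\qquad\dot{\hat B}=\gamma\big((2+\alpha)\hat s-\hat B\big).$$
The characteristic polynomial is
$$(\lambda+\gamma)(\lambda+p_2)(\lambda+p_\alpha)\Big(1+\frac{b_1}{\lambda+\gamma}+\frac{b_2}{\lambda+p_2}+\frac{b_3}{\lambda+p_\alpha}\Big),$$
where
$$b_1=\frac{(2+\alpha)\gamma}{1-\vartheta},\qquad b_2=p_2-\frac{2\vartheta p_2}{1-\vartheta},\qquad b_3=-\frac{\alpha\vartheta p_\alpha}{1-\vartheta}.$$
It is negative at $-p_\alpha$ and positive at $-\gamma$, so it has a root between these points. Its value at $0$ is $(4+\alpha)\gamma p_2p_\alpha>0$, so the other two roots have positive product. Their sum is less than
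$$-(\gamma+p_2+b_1+b_2+b_3)=-\frac{10+3\alpha-\alpha^2-\vartheta(10+15\alpha-\alpha^2)}{(1-\vartheta)(8+2\alpha)}.$$
This is negative by (18), because $(10+15\alpha-\alpha^2)/(10+3\alpha-\alpha^2)\le1+6\alpha/5$. All three roots therefore have negative real part.

**Traceless part, $d=2$.** Fix a traceless symmetric matrix $W$. Multiply $V$, $B$ and $U$ by $I+\hat VW$, $I+\hat BW$ and $I+\hat sW$, respectively. By (6), $T^*TW=r_0vW$ with $r_0=2ES^2/v\in(0,1]$. Using
$$E\big[|\zeta|^{\alpha-2}(\zeta^\top W\zeta)\zeta\zeta^\top\big]=\tfrac14E|\zeta|^{\alpha+2}\,W,$$
we obtain
$$\hat s=-\frac{\hat V}2-r_0\frac{\hat B-\vartheta\hat V}{1-\vartheta},\qquad\dot{\hat V}=p_2(2\hat s-\hat V),\qquad\dot{\hat B}=\gamma\big((2+\alpha/2)\hat s-\hat B\big).$$
The determinant of this system is
$$\gamma p_2\Big(2+r_0\frac{2+\alpha/2-2\vartheta}{1-\vartheta}\Big)>0.$$
The negative of its trace is
$$2p_2+\gamma+r_0\frac{(2+\alpha/2)\gamma-2\vartheta p_2}{1-\vartheta}.$$
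This is affine in $r_0$ and positive at $r_0=0$. At $r_0=1$ it has the sign of $10+2\alpha-\alpha^2/2-\vartheta(10+7\alpha)$, which is positive by (18). This part is therefore stable as well. ∎

### Proof of Lemma 6

By Lemma 4(b) and (15), $a_t=-t^{-\alpha\beta}(A_t+o(1))$ and
$$t^{-\gamma}\mu_t=-h_t+o(1),\qquad h_t=\tfrac12(\sigma^2+J_t)^{-1}T(B_t-A_tV_t).$$
Note that $\nabla^2h_t(0)=H_t$. When $z_t=z^*$ and $J_t=0$, the function $h_t$ is a positive multiple of $q$. Every $h\in\mathcal H_0$ satisfies $|h(x)|\le C\|h\||x|^2$. By (5), we can thus choose $\mathcal N$ and $\eta_0$ so that $h_t\ge c|x|^2$, and so that $H_t$, $\bar V_t$ and $A_t$ are uniformly positive.

**The next point.** On $E_t$,
$$(\mu_t+Z_t)(x)-(\mu_t+Z_t)(0)=b\cdot x-t^\gamma\big(h_t(x)+e(x)\big),$$
where $e(0)=0$, $\nabla e(0)=0$ and $\|e\|_{C^2}=o(1)$. By Lemma 4(c),
$$t^{1/2-\beta}b=g_t+\sigma\bar V_t^{-1/2}\zeta_t+o(1)|\zeta_t|.$$
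At a maximizer $x$ we have $ct^\gamma|x|^2\le|b||x|$. Hence $|x|\le Ct^{-\beta}(1+|\zeta_t|)$, and $x$ is interior. The gradient vanishes there, so $b=t^\gamma(H_t+o(1))x$. With (1), this proves (7).

**The moments.** Put $x=x_{t+1}$ and $u=t^\beta x$. The component of $z$ of degree $r$ satisfies
$$z^{(r)}_{t+1}=(1+1/t)^{-p_r}\big(z_t^{(r)}+\Gamma^{(r)}(u)/t\big).$$
The map $\Gamma$ is continuous and has polynomial growth. By (7), the variable $1_{E_t}t(z_{t+1}-z_t)$ has bounded conditional moments and conditional mean $\Theta(z_t,g_t;\pi_t)+o(1)$. Let $D_{t+1}$ be this variable minus its conditional mean.

**The slope.** Gaussian conditioning gives
$$\nabla\mu_{t+1}(0)-\nabla\mu_t(0)=\frac{\operatorname{Cov}_t(\nabla F(0),F(x))}{\sigma^2+\operatorname{Var}_tF(x)}\,\big(y_{t+1}-\mu_t(x)\big).$$
Write $\tilde o(1)$ for a quantity that does not involve $\varepsilon_{t+1}$ and is bounded on $E_t$ by $o(1)$ times a fixed power of $1+|\zeta_t|$.

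The remainder $F(x)-F(0)-x\cdot\nabla F(0)$ has prior variance, and hence posterior variance, $O(|x|^4)$. It contributes $O(t^{\beta-1/2}|x|^2)=t^{\beta-1}O(t^{-\gamma}|u|^2)$ to the covariance. Inverting the matrix in Lemma 4(c), we find that the fraction above equals
$$t^{\beta-1}\big(\bar V_t^{-1}(u-m_t)+\tilde o(1)\big).$$
By Lemma 4(a), $\mu_t(x)-\mu_t(0)=O(t^{-1/2})(|u|+|u|^2)$. Therefore
$$y_{t+1}-\mu_t(x)=\varepsilon_{t+1}+t^{-\alpha\beta}\big(A_t-\varphi(u)+\tilde o(1)\big).$$
Changing the normalization of $g_t$ from $t$ to $t+1$ costs a factor $1+O(1/t)$. Since $1/2+\alpha\beta=1-2\gamma$, the variable $1_{E_t}(g_{t+1}-g_t)$ has conditional mean $t^{-1+2\gamma}(G(z_t,g_t;\pi_t)+o(1))$. Its conditional $L^j$ norms are $O(t^{-1/2})$ for every $j$. Centering it and multiplying by $t^{1/2}$ defines $D'_{t+1}$. ∎

### Proof of Lemma 7

By Lyapunov's theorem, there is a Euclidean norm in which $\|I+hL\|\le1-ch$ for small $h>0$. In that norm, $X'=X-X^\circ$ satisfies
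$$|X'_{t+1}|\le(1-ct^{-a})|X'_t|+t^{-a}|r_t|.$$
Since $\sum t^{-a}=\infty$, both deterministic bounds follow.

For $j\ge2$, the inequalities of Burkholder and Minkowski give $\|X^\circ_t\|_{L^j}^2\le C_je_t$, where $e_N=0$ and $e_{t+1}=(1-ct^{-a})e_t+t^{-2b}$. Induction gives $e_t\le(2/c)t^{-c'}$, with $c'=\min(c/2,\,2b-a)$. Choose $j$ with $jc'>2$. By Markov's inequality, $P(|X_t^\circ|>\epsilon)$ is bounded by a summable sequence that does not depend on $N$. Both claims about $X^\circ$ follow. ∎

### Proof of Lemma 8

Point evaluations are uniformly bounded functionals on the Sobolev space $H^1[-1,1]$. Apart from the initial rounds, the two expressions in (10) are martingales in its dual, whose increments have bounded second moments. The $L^2$ convergence theorem and Kronecker's lemma show that their norms are $o(t^{2/3})$ almost surely. This proves (10).

Every $h\in\mathcal H$ satisfies $\|h^{(j)}\|_\infty\le\sqrt{2^jj!}\,\|h\|$. Its Taylor polynomial $P$ of degree $n$ therefore satisfies $\|h-P\|_{C^2}\le\|h\|/t$ for large $t$. The polynomial inequalities of Markov and Nikolskii state that
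$$\|P'\|_\infty\le n^2\|P\|_\infty,\qquad\|P\|_\infty^2\le\tfrac12(n+1)^2\int P^2.$$
Applying (10) to $P^2$ gives
$$ctn^{-2}\|P\|_\infty^2\le\sum_{s\le t}P(x_s)^2\le C\|h\|_t^2.$$
Markov's polynomial inequality now yields (11).

By (12), $\|\mu_t\|_t^2=\sum y_s\mu_t(x_s)$. Hence $\|\mu_t\|_t\le(\sum y_s^2)^{1/2}\le C\sqrt t$ for large $t$, and (11) bounds $\mu_t$ and its derivatives. Finally, for $j\le2$,
$$\operatorname{Var}\big(Z_t^{(j)}(x)\mid\mathcal F_t\big)=\sigma^2\sup_{h\ne0}\frac{h^{(j)}(x)^2}{\|h\|_t^2}\le\frac{Cn^{2+4j}}t.$$
The Sobolev inequality gives $E(\|Z_t\|_{C^1}^2\mid\mathcal F_t)\le Cn^{10}/t$. Gaussian concentration and the conditional Borel–Cantelli lemma then give $\|Z_t\|_{C^1}\le t^{-1/3}$ for all large $t$. ∎
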